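# Learning the Segmentation of Many Zero-Compute Experts: An Exact, Non-Monotone Law for the Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the estimation error of a mixture of constant experts when least squares learns the routing segmentation together with the experts. We consider one-dimensional inputs with density $p$, a smooth regression function $\beta$, noise variance $\sigma^2$, $n$ training examples, and $m$ experts with $1\ll m\ll (n/\ln n)^{1/3}$. We prove that the estimation error is asymptotic to

$$\kappa\left(\frac{\sigma^2}{n}\right)^{2/3}\left(\int_0^1\big(p\,\beta'^2\big)^{1/3}\right)\ln\min\left\{m,\frac{n^{1/3}}{m}\right\},$$

where $\kappa$ is a universal constant. The formula holds (i) on the whole range if $\beta'$ has no zeros; (ii) for $m\ge n^{1/6}$ if its zeros have finite order. Beyond $n^{1/6}$ experts, adding experts therefore *reduces* the estimation error. The proof shows that the learned boundaries fluctuate around the high-rate optimal segmentation like an elastic curve in a Brownian potential. We also show that learning lowers the training error by three times the amount that it adds to the test error, and that the upper end of the range is sharp.

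**Keywords:** Mixture of experts, high-rate quantization theory, estimation error, learned routing, cube-root asymptotics.

## 1. Introduction

A sparse mixture of experts (MoE) has two learnable parts: the experts, and the router that divides the input space among them. Once the router is fixed, each expert faces an ordinary regression problem. The statistical price of learning the router is harder to describe, because a small move of a boundary changes some predictions discontinuously.

Dar (2025) proposed to study MoE through a model with many constant, or zero-compute, experts. For one-dimensional inputs, that work uses high-rate quantization theory to obtain the optimal density of segments and the exact leading term of the approximation error. For a *given* segmentation, it bounds the estimation error of $m$ experts by $O(m\ln m/n)$. It leaves open the estimation error of a *learned* segmentation.

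In this paper, we solve this problem for least squares with one-dimensional inputs. A segmentation adds only $m-1$ parameters, so one might expect another error term that is roughly linear in $m$. We prove instead that the error has order $n^{-2/3}\ln\min\{m,n^{1/3}/m\}$. It grows logarithmically up to $n^{1/6}$ experts and then decreases.

The reason lies in the geometry of high-rate quantizers. A slowly varying shift of many consecutive boundaries hardly changes the test error, and least squares uses such collective shifts to fit noise. Each dyadic scale of shifts contributes equally. Shifts longer than a segment offer nothing new, so shorter segments leave fewer scales.

Our contributions are the following.

1. An exact asymptotic formula for the estimation error (Theorem 1). The input density and the regression function enter it through the same integral that governs the approximation error.
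2. A description of the learned model (Theorem 2). Its segments have the high-rate optimal density, and its gain in training error is three times its loss in test error.
3. The order of the test error up to nearly $n$ experts (Theorem 3). This shows that our formula breaks down beyond $(n/\ln n)^{1/3}$ experts.

## 2. Related Work

### 2.1 Theory for Mixture of Experts

Our model and question come from Dar (2025), whose approximation analysis builds on the companding theory of Bennett (1948) and Panter and Dite (1951). He et al. (2026) and Ghosh et al. (2026) give oracle inequalities for much broader MoE classes with learned routers. Those results bound the risk through the complexity of the class. We consider a narrow class and find its actual estimation error at a fixed smooth distribution.

### 2.2 Least Squares with Learned Breakpoints

The closest statistical results concern a single breakpoint. Bühlmann and Yu (2002) and Banerjee and McKeague (2007) showed that the least-squares split of a smooth function converges at the cube-root rate of Kim and Pollard (1990). The limit is the maximizer of a Brownian motion minus a parabola. We treat a growing number of interacting breakpoints.

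For many breakpoints, risk bounds of the order of the approximation error plus $m\ln n/n$ are available (Boysen et al., 2009; Acharya et al., 2016). Gao et al. (2020) reduce the logarithm to an iterated logarithm under a monotonicity constraint. Such bounds do not isolate the estimation error when the approximation error is the larger term, as it is in our range. On fixed partitions, Arlot and Massart (2009) and Saumard (2012) show that the gain in training error and the loss in test error are asymptotically equal.

### 2.3 Curves in a Brownian Potential

Our limiting problem is related to minimax matching (Leighton and Shor, 1989) and to the random field Ising model (Ding and Wirth, 2023); see also Dembin et al. (2025). Otto, Palmieri and Wagner (2025) found its leading asymptotics, and we use their theorem as a black box. Otto and Palmieri (2026) give a quantitative refinement. Cheng et al. (2026) apply this model to matching by means of a Gaussian coupling.

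Our use of binning, counting and concentration follows the style of these works. In their curve model, each site has its own Brownian motion, whereas all our boundaries see the same noise. This difference produces the decreasing branch of our formula. The idea that a lattice in a random medium changes behavior when its displacements reach the lattice spacing is familiar in physics (Giamarchi and Le Doussal, 1995).

## 3. Problem and Model Definition

The input $x\in[0,1]$ has density $p$, and the output is $y=\beta(x)+\epsilon$.

**Assumption 1.** The functions $p$ and $\beta$ are infinitely differentiable on $[0,1]$, $p$ is positive, and every zero of $\beta'$ has finite order. The noise $\epsilon$ is bounded and independent of $x$, with mean zero and variance $\sigma^2>0$.

This allows every nonconstant function that is real-analytic on $[0,1]$, including the cosine example of Dar (2025).

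The class $\mathcal H_m$ consists of the functions that are constant on each interval of some segmentation of $[0,1]$ into $m$ intervals. For i.i.d. examples $(x_j,y_j)$, $j\le n$, define

$$\mathcal E_{\sf test}(f)=\mathbb E\,(y-f(x))^2,\qquad \mathcal E_{\sf train}(f)=\frac1n\sum_{j=1}^n(y_j-f(x_j))^2 .$$

Let $\beta^{\sf opt}$ minimize the test error over $\mathcal H_m$. Let $\widetilde\beta$ be any measurable choice of minimizer of the training error over $\mathcal H_m$. An expert that receives no examples is assigned the mean of all training outputs. The approximation and estimation errors are

$$\mathcal E_{\sf app}=\mathcal E_{\sf test}(\beta^{\sf opt}),\qquad \mathcal E_{\sf est}=\mathcal E_{\sf test}(\widetilde\beta)-\mathcal E_{\sf app}.$$

Put

$$I=\int_0^1\big(p(x)\beta'(x)^2\big)^{1/3}dx,\qquad \lambda(x)=\frac{\big(p(x)\beta'(x)^2\big)^{1/3}}{I}.$$

In the high-rate analysis of Dar (2025), $\lambda$ is the optimal segment density and the approximation error formula is $\sigma^2+I^3/(12m^2)$. Our goal is the corresponding formula for $\mathcal E_{\sf est}$.

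## 4. Estimation Error of MoE with a Learned Segmentation

### 4.1 A Universal Constant

Let $W_1,W_2,\dots$ be independent two-sided standard Brownian motions. For $h=(h_0,\dots,h_N)$, put

$$D(h)=\frac12\sum_{i=1}^N(h_i-h_{i-1})^2,\qquad Z_N=\max_{h_0=h_N=0}\Big[\sum_{i=1}^{N-1}W_i(h_i)-D(h)\Big].$$

**Theorem** (Otto, Palmieri and Wagner, 2025, Lemma 1 and Theorem 2). *The maximizer $h^*$ exists and is unique almost surely. There is a constant $\alpha\in(0,\infty)$ such that, as $N\to\infty$ along powers of two,*

$$\frac{Z_N}{N\ln N}\to\alpha,\qquad \frac{D(h^*)}{N\ln N}\to\frac\alpha3\qquad\text{in }L^1. \tag{1}$$

We define $\kappa=2^{5/3}\alpha/3$. We know of no closed form for this constant.

### 4.2 The Asymptotic Estimation Error

**Assumption 2.** As $n\to\infty$, the number of experts satisfies $m\to\infty$ and $m^3\ln n/n\to0$. If $\beta'$ has a zero, then also $m\ge n^{1/6}$.

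**Theorem 1.** *Under Assumptions 1 and 2, with $L=\min\{m,\,n^{1/3}/m\}$,*

$$\frac{\mathcal E_{\sf est}}{I\,(\sigma^2/n)^{2/3}\,\ln L}\longrightarrow\kappa\qquad\text{in probability.}$$

The proof is in Appendices A–E.

**Corollary 1.** *Under Assumption 1, let $m=\lceil n^\gamma\rceil$ with $\frac16\le\gamma<\frac13$. Then*

$$\mathcal E_{\sf est}=(\kappa+o_P(1))\,I\,\sigma^{4/3}\,\min\Big\{\gamma,\frac13-\gamma\Big\}\,\frac{\ln n}{n^{2/3}} .$$

*If $\beta'$ has no zeros, this holds for all $0<\gamma<\frac13$.*

For example, $n^{1/4}$ experts have asymptotically half the estimation error of $n^{1/6}$ experts, although their class is larger. On this branch, the approximation error and the estimation error improve together.

We make no claim when $\beta'$ has zeros and $m<n^{1/6}$. There we expect near ties between different allocations of experts to the monotone pieces of $\beta$ to add another source of error.

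### 4.3 Where the Logarithm Comes From

The following outline is informal. In the coordinate $u=\int_0^x\lambda$, the optimal segments have length about $1/m$. Displacing their boundaries by $t_i$ raises the test error by about

$$\frac{I^3}{4m}\sum_i(t_i-t_{i-1})^2 .$$

Each moving boundary also sweeps over training examples, which adds a Brownian function of $t_i$ to the training error. Measured in units of order $n^{-1/3}$, the displacements thus solve the problem of Section 4.1.

A collective shift of $N$ boundaries has amplitude about $Nn^{-1/3}$, and each dyadic $N$ contributes order $n^{-2/3}$ to the error. Two restrictions apply. There are only $m$ segments, so $N\le m$. Also, a shift by a whole segment locally reproduces the same segmentation, so only $Nn^{-1/3}\lesssim 1/m$ is useful. This leaves about $\log_2L$ scales.

### 4.4 Differences Between Learned and Given Segmentations

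Let $\widetilde\lambda_m(x)=1/(m\ell(x))$, where $\ell(x)$ is the length of the learned segment that contains $x$.

**Theorem 2.** *Under Assumptions 1 and 2, the following limits hold in probability.*

1. *$\widetilde\lambda_m\to\lambda$ uniformly on each closed interval that contains no zero of $\beta'$.*
2. *$\big(\mathcal E_{\sf train}(\beta^{\sf opt})-\mathcal E_{\sf train}(\widetilde\beta)\big)/\mathcal E_{\sf est}\to3$.*
3. *Number the experts from left to right. If $m^6(\ln m)^{3/2}/n\to0$, then the probability mass of the inputs that $\widetilde\beta$ and $\beta^{\sf opt}$ route to different experts tends to zero.*

The proof is in Appendix E. Part 1 shows that least squares produces the limiting segment density that high-rate analysis assumes. The ratio in Part 2 is inherited from (1), and it replaces the ratio $1$ that holds on fixed partitions. Finally, for $m=\lceil n^\gamma\rceil$ as in Corollary 1, the estimation error exceeds the bound $O(m\ln m/n)$ for a given segmentation by a power of $n$. Almost all of it is the price of learning the router.

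## 5. The Tradeoff in the Number of Experts

With still more experts, least squares spends some of them on short stretches of unusually large noise. This effect is familiar from the theory of minimal penalties (Birgé and Massart, 2007). The next theorem records it in our setting; its upper bound is standard.

**Theorem 3.** *Under Assumption 1, fix $\delta\in(0,1)$. There is a constant $C$ such that, for any sequence $1\le m\le n^{1-\delta}$, with probability tending to one,*

$$\frac1C\Big(\frac1{m^2}+\frac{m\ln n}{n}\Big)\le\mathcal E_{\sf test}(\widetilde\beta)-\sigma^2\le C\Big(\frac1{m^2}+\frac{m\ln n}{n}\Big).$$

*In particular, $\mathcal E_{\sf est}$ has order $m\ln n/n$ if $m^3\ln n/n\to\infty$.*

The proof is in Appendix F. When $\beta'$ has no zeros, Theorems 1 and 3 give three regimes.

| Number of experts | Order of $\mathcal E_{\sf est}$ | Trend in $m$ |
|---|---|---|
| $1\ll m\le n^{1/6}$ | $n^{-2/3}\ln m$ | increasing |
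| $n^{1/6}\le m\ll(n/\ln n)^{1/3}$ | $n^{-2/3}\ln(n^{1/3}/m)$ | decreasing |
| $(n/\ln n)^{1/3}\ll m\le n^{1-\delta}$ | $m\ln n/n$ | increasing |

The approximation error dominates in the first two regimes. The best test error above the noise level has order $(\ln n/n)^{2/3}$. A given uniform segmentation with $n^{1/3}$ experts attains $O(n^{-2/3})$ (Györfi et al., 2002, Theorem 4.3), so learning the segmentation by least squares loses a factor $(\ln n)^{2/3}$.

## 6. Conclusion

We have found the exact leading term of the estimation error of many constant experts with a segmentation learned by least squares. The error is governed by collective shifts of the boundaries, and it is not monotone in the number of experts. Our results concern one-dimensional inputs and exact minimization of the training error. Multidimensional routers, and regression functions with critical points when $m<n^{1/6}$, remain open.

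## Appendix A. The Error of a Single Segment

Throughout, $C$ denotes a constant independent of $m$ and $n$ that may change between occurrences. Each $o(1)$ is bounded by a deterministic sequence tending to zero. All $o(\cdot)$ and $O_P(\cdot)$ terms are uniform over the segmentations under discussion. "W.h.p." means with probability tending to one. Segments are also called cells.

### A.1 The Companded Coordinate

Replace $x$ by $u=\int_0^x\lambda$. This increasing homeomorphism of $[0,1]$ preserves $\mathcal H_m$ and all errors, and we use it in all appendices. Let $q$, $F$ and $b$ be the density, distribution function and regression function in this coordinate. Since $q=p/\lambda$ and $b'=\beta'/\lambda$,

$$q\,b'^2=I^3. \tag{2}$$

The images of the finitely many zeros of $\beta'$ are called critical points. Let $d(u)$ be the distance to the nearest one, with $d\equiv1$ if there are none.

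On either side of a zero $x_0$ of order $k$, each of $\lambda$, $q$, $|b'|$ is a power of $|x-x_0|$ times a smooth positive function of $x$. For $\lambda$ the power is $2k/3$. Moreover, $d\asymp|x-x_0|\lambda$ and $\partial_u=\lambda^{-1}\partial_x$. It follows that

$$|q^{(j)}|\le C\,q/d^{\,j},\qquad |b^{(j+1)}|\le C\,|b'|/d^{\,j}\qquad(j\le3). \tag{3}$$

Near this critical point, $q\asymp d^{-\nu}$ and $|b'|\asymp d^{\nu/2}$, where $\nu=2k/(2k+3)<1$. In particular, $q\ge1/C$ and $|b'|\le C$ everywhere.

### A.2 The Test Error of a Segment

For an interval $J$, let $c_J=\int_Jbq\big/\int_Jq$ and $V(J)=\int_J(b-c_J)^2q$.

**Lemma 1.** *Every interval satisfies $|J|^3/C\le V(J)\le C|J|^3$. If $J$ has midpoint $u$ and length $\Delta\le d(u)$, then*

$$V(J)=\frac{I^3\Delta^3}{12}+r(u,\Delta),\qquad |\partial_u^j\partial_\Delta^l\, r|\le\frac{C\Delta^{4-l}}{d(u)^{1+j}}\quad(j+l\le2).$$

*Proof.* By continuity and positivity, it suffices to prove the first claim for short intervals. It is clear at a fixed distance from the critical points, where $q$ and $|b'|$ are bounded above and below.

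Near a critical point, let $d_J=\sup_Jd\ge|J|/2$. The mass of $J$ is at most $C|J|d_J^{-\nu}$, and the oscillation of $b$ on $J$ is at most $C|J|d_J^{\nu/2}$. This gives the upper bound. Also, $J$ contains an interval $J'$ of length $|J|/4$ on which $d_J/2\le d\le d_J$. Hence $V(J)\ge V(J')\ge|J|^3/C$.

For the second claim, write $V=\Delta^3G$ with

$$G(u,\Delta)=\frac{\iint(s-s')^2\,\bar b^{\,2}\,q(u+s\Delta)\,q(u+s'\Delta)\,ds\,ds'}{2\int q(u+s\Delta)\,ds}.$$

Here $s,s'\in[-\frac12,\frac12]$, and $\bar b$ is the average of $b'$ between $u+s\Delta$ and $u+s'\Delta$. By (2), $G(u,0)=I^3/12$ for every $u$. By (2) and (3), the derivatives of $G$ of order $j\le3$ are $O(d(u)^{-j})$.

Integrating $\partial_\Delta\partial_u^jG$ from $0$ to $\Delta$ gives $|\partial_u^j(G-I^3/12)|\le C\Delta/d(u)^{1+j}$. The product rule and $\Delta\le d(u)$ complete the proof. ∎

An optimal segmentation $\Gamma^*$ exists by compactness. Its cells are nondegenerate, because any interval can be cut in two so that the total of $V$ strictly decreases. We take $\Gamma^*$ to be the segmentation of $\beta^{\sf opt}$.

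### A.3 The Training Error of a Segment

Let $M$ bound $|y|$, and let $P$ and $P_n$ denote population and sample averages. Put $g_{J,c}=\mathbf 1_J(u)\,[(y-c)^2-\epsilon^2]$, so that $Pg_{J,c}=\int_J(b-c)^2q$.

**Lemma 2.** *There is a constant $C_0$ with the following property. For any bounded deterministic sequence $s=s_n>0$, w.h.p. all intervals $J$ and all $|c|\le M$ satisfy*

$$|P_ng_{J,c}-Pg_{J,c}|\le C_0\,s\,e^{C_0s}\,Pg_{J,c}+\frac{C_0\ln n}{sn}.$$

*Proof.* For $g=g_{J,c}$ we have $|g|\le C$ and $Pg^2\le CPg$. Thus $\mathbb Ee^{\pm s(g-Pg)}\le\exp(Cs^2e^{Cs}Pg)$. By Chernoff's bound, the deviation exceeds $Cse^{Cs}Pg+10\ln n/(sn)$ with probability at most $2n^{-10}$.

Take a union bound over the $O(n^7)$ choices with endpoints in $F^{-1}(n^{-3}\mathbb Z)$ and $c\in n^{-1}\mathbb Z$. W.h.p. no grid interval contains two inputs. Rounding $(J,c)$ to the grid then changes $Pg$ and $P_ng$ by $O(1/n)$, which the last term absorbs. ∎

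Let $\widetilde c_J$ be the least-squares constant on $J$, and let $\widetilde V(J)=P_ng_{J,\widetilde c_J}$. The constants $c_J$ and $\widetilde c_J$ minimize $Pg_{J,c}$ and $P_ng_{J,c}$, respectively. So when $s\to0$, Lemma 2 gives, w.h.p. and for all $J$,

$$|\widetilde V(J)-V(J)|+|P_ng_{J,c_J}-V(J)|+|Pg_{J,\widetilde c_J}-V(J)|\le C\Big(s|J|^3+\frac{\ln n}{sn}\Big). \tag{4}$$

## Appendix B. The Learned Segmentation Is Balanced

Assumption 2 is in force in Appendices B–E. By passing to subsequences, we may assume that either $m<n^{1/6}$ for all $n$ or $m\ge n^{1/6}$ for all $n$.

Put $K=\sqrt{\ln L}$, which tends to infinity. A cell is *regular* if $d\ge K/m$ on it. Without critical points, all cells are regular. A *run* is a maximal string of consecutive regular cells.

**Lemma 3.** *There are a constant $C_1$ and a deterministic sequence $\varepsilon_n\to0$ such that $\Gamma^*$, and w.h.p. the learned segmentation, have the following properties:*

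- *every cell has length at most $C_1/m$;*
- *at most $C_1K$ cells are irregular;*
- *every regular cell has length $\Delta$ with $|m\Delta-1|\le\varepsilon_n$.*

*Proof.* Apply (4) with $s=(m^3\ln n/n)^{1/2}\to0$. W.h.p. the learned segmentation minimizes a total cost $\sum_iU(A_i)$ over segmentations $\{A_i\}$, where

$$|U(J)-V(J)|\le Cs\,(|J|^3+m^{-3})\quad\text{for all }J.$$

So does $\Gamma^*$, with $U=V$. We treat an arbitrary sequence of such costs and minimizers, which makes the conclusion uniform.

*Step 1: there are no long cells.* By Lemma 1, there is a fixed $k$ such that cutting any interval into $k+1$ equal parts at least halves $V$. Cut the longest cell in this way. Among $\lfloor m/2\rfloor$ disjoint pairs of adjacent cells, fewer than $m/8$ have total length above $8/m$. Merge $k$ of the remaining pairs that avoid the longest cell.

The number of cells is unchanged, and the cost changes by at most $-\Delta_{\max}^3/C+Cm^{-3}$. Minimality gives $\Delta_{\max}\le C/m$.

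*Step 2: there are few irregular cells.* The irregular cells now cover length $O(K/m)$, so some regular cell has length at least $1/(2m)$. By Lemma 1, halving it lowers the cost by at least $m^{-3}/C$. Merging two adjacent cells whose total length is a sufficiently small multiple of $1/m$ would raise the cost by less.

Hence every adjacent pair has total length at least $1/(Cm)$. The irregular cells form a bounded number of strings, so there are $O(K)$ of them. By Step 1, each component of $\{d\ge K/m\}$ contains exactly one run, and this run has at least $m/C$ cells.

*Step 3: regular cells are nearly equal.* Measure lengths in units of $1/m$ and costs in units of $I^3/(12m^3)$. An interval of bounded length $\ell$ inside a run costs $\ell^3+o(1)$. Equalizing adjacent cells of lengths $\ell,\ell'$ saves $\frac34(\ell+\ell')(\ell-\ell')^2+o(1)$. Thus adjacent regular cells differ in length by $o(1)$.

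Let $\ell_+$ and $\ell_-$ be the largest and smallest regular lengths. Suppose that $\ell_+-\ell_-$ stays bounded away from zero along a subsequence. Fix $k$. Choose $k$ consecutive regular cells containing the longest, and $k+1$ containing the shortest. These strings are disjoint for large $n$. Redivide them into $k+1$ and $k$ equal cells, respectively. The cost changes by

$$\ell_+^3\Big(\frac{k^3}{(k+1)^2}-k\Big)+\ell_-^3\Big(\frac{(k+1)^3}{k^2}-k-1\Big)+o(1).$$

The two brackets tend to $-2$ and $2$ as $k\to\infty$. For large fixed $k$ the change is negative, a contradiction.

Thus $\ell_+-\ell_-\to0$. The regular cells number $m-O(K)$ and have total length $m-O(K)$ in these units, so $\ell_\pm\to1$. ∎

A segmentation with these three properties is called *balanced*. We increase $\varepsilon_n$ by $1/K$ to leave room for perturbations of $\Gamma^*$.

## Appendix C. The Geometry of Balanced Segmentations

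Define

$$\eta=\Big(\frac{16\sigma^2}{nI^3}\Big)^{1/3},\qquad \omega=\frac{I^3\eta^2}{2m},\qquad \Lambda=\alpha\,m\ln L .$$

Then $m\eta L\le C$, so $\eta=o(1/m)$. Also,

$$\omega\Lambda=3\kappa\,I\,(\sigma^2/n)^{2/3}\ln L,\qquad Kn^{-2/3}=o(\omega\Lambda). \tag{5}$$

Fix the number of cells in each run, with total at most $m$. Let $\mathcal A$ be the set of vectors $a=(a_i)$ that list the cell endpoints of all runs, subject to two conditions: each run lies in its component of $\{d\ge K/m\}$, and each cell satisfies $|m\Delta-1|\le\varepsilon_n$. This set is compact and convex. Each balanced segmentation determines a vector in one such set.

Summing over the cells $A$ of the runs, put

$$e_a=\sum_A(c_A-b)\mathbf 1_A,\qquad R(a)=\sum_AV(A)=\|e_a\|^2,$$

where the norm is that of $L^2(q)$. For a vector $h$ indexed like $a$, let $D(h)=\frac12\sum(h_i-h_{i-1})^2$, summed over the same cells.

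**Lemma 4.** *If $a$ and $a+\eta h$ belong to $\mathcal A$, and $|h_i|\le\tau$ at the ends of the runs, then*

$$R(a+\eta h)-R(a)-\eta\,\nabla R(a)\cdot h=\omega\big[(1+o(1))D(h)+o(1)\,\tau^2\big].$$

*Proof.* We estimate the second derivative of $R$ in the direction $h$ at any point of $\mathcal A$. For cell $i$, let $u_i$ be its midpoint and put

$$\xi_i=h_i-h_{i-1},\qquad \bar h_i=\tfrac12(h_i+h_{i-1}),\qquad w_i=m\,d(u_i).$$

The cubic terms in Lemma 1 contribute $\frac{I^3}2\sum\Delta_i\xi_i^2=(1+o(1))I^3D(h)/m$. The remainders contribute at most

$$\frac Cm\sum_i\Big(\frac{\bar h_i^2}{w_i^3}+\frac{|\bar h_i\xi_i|}{w_i^2}+\frac{\xi_i^2}{w_i}\Big)\le\frac Cm\sum_i\Big(\frac{\bar h_i^2}{w_i^3}+\frac{\xi_i^2}{w_i}\Big).$$

If cell $i$ is the $k$th from the nearer end of its run, then $w_i\ge(K+k)/C$. By Cauchy–Schwarz, $\bar h_i^2\le2\tau^2+4kD(h)$. Since $\sum_kk/(K+k)^3\le C/K$, the remainders contribute at most $C(D(h)+\tau^2)/(Km)$. Taylor's formula finishes the proof. ∎

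The next upper bound permits displacements that are much longer than a cell. This is what lets us compare one shared noise with independent noises.

**Lemma 5.** *If $a,a'\in\mathcal A$ and their run ends differ by at most $\eta$, then*

$$\|e_a-e_{a'}\|^2\le(1+o(1))\,\frac{I^3}{m^2}\sum_i|a_i-a_i'| .$$

*If their run ends coincide and $\max_i|a_i-a_i'|=o(1/m)$, the reverse inequality holds with the factor $1-o(1)$.*

*Proof.* By (3), $q$ and $b'$ are constant up to a factor $1+o(1)$ within distance $O(1/m)$ of any point of $\{d\ge K/m\}$. Below, $q$ and $b'$ denote these local values. On a cell with midpoint $u$,

$$e_a(v)=b'\cdot\big(u-v+o(1/m)\big). \tag{6}$$

Fix $a'$ and let $\Psi(a)=\|e_a-e_{a'}\|^2$. Along the line segment from $a'$ to $a$, this function is continuous and piecewise continuously differentiable, since a moving coordinate meets a point of $a'$ only finitely often. Using $\int_Ae_aq=0$, its derivative in a moving coordinate is

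$$\partial_i\Psi=q(a_i)\Big[\big(e_a(a_i-)-e_{a'}(a_i)\big)^2-\big(e_a(a_i+)-e_{a'}(a_i)\big)^2\Big]-2\sum_A\partial_ic_A\int_Ae_{a'}q .$$

The sum is over the one or two cells with endpoint $a_i$.

By (6), both squares lie between $0$ and $(1+o(1))b'^2/m^2$. By (2), the first term is therefore at most $(1+o(1))I^3/m^2$ in absolute value.

For the second term, note that $|\partial_ic_A|=q(a_i)|b(a_i)-c_A|\big/\int_Aq\le C|b'|$. Let $H(v)=\int_0^ve_{a'}q$, and let $\phi(v)$ be the distance from $v$ to the nearest point of $a'$. The function $H$ vanishes at the points of $a'$ and outside its runs. Hence (6) gives, for $v$ in a run of $a$,

$$H(v)=qb'\Big[\tfrac12\phi(v)\big(\tfrac1m-\phi(v)\big)+o(m^{-2})\Big],\qquad \phi(v)\le\frac{1+o(1)}{2m}.$$

Consider a cell $A=[a_{j-1},a_j)$. The point $a_k'$ nearest to $a_{j-1}$ is not the last point of its run, because that last point is at distance at least $(1-o(1))/m$. Comparing $a_j$ with $a'_{k+1}$ gives $\phi(a_j)\le\phi(a_{j-1})+2\varepsilon_n/m$. The opposite inequality follows symmetrically. Therefore

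$$\int_Ae_{a'}q=H(a_j)-H(a_{j-1})=o\big(q|b'|/m^2\big).$$

By (2), the second term is $o(m^{-2})$. Integrating along the line segment proves the upper bound.

For the lower bound, the intervals between $a_i$ and $a_i'$ are disjoint. On each of them, (6) gives $|e_a-e_{a'}|=(1+o(1))|b'|/m$. Integrate over these intervals and use (2). ∎

## Appendix D. Reduction to a Gaussian Process

For a segmentation $\Gamma$, let $f_\Gamma$ be the predictor with the constants $c_A$, and put

$$Q(\Gamma)=\mathcal E_{\sf test}(f_\Gamma)-\mathcal E_{\sf app}\ge0.$$

We write $a$ for the vector of a balanced $\Gamma$, and $a^*$ for the vector of $\Gamma^*$.

The derivatives of $R$ at $a^*$ vanish in all coordinates other than the run ends. So if $\Gamma$ is obtained from $\Gamma^*$ by moving only these coordinates, with $a=a^*+\eta h$, Lemma 4 gives

$$Q(\Gamma)=(1+o(1))\,\omega D(h). \tag{7}$$

When $m<n^{1/6}$ there are no critical points, and (7) applies to every balanced $\Gamma$.

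For a standard Brownian motion $B$, define

$$X(a)=\frac{2\sigma}{\omega\sqrt n}\int e_a\,d(B\circ F),$$

where the integral is defined by parts. This centered Gaussian process is continuous on each $\mathcal A$, and

$$\operatorname{Var}X(a)=\frac{m^2}{I^3\eta}\|e_a\|^2\le\frac C\eta,\qquad \operatorname{Var}\big(X(a)-X(a')\big)=\frac{m^2}{I^3\eta}\|e_a-e_{a'}\|^2. \tag{8}$$

**Lemma 6.** *The data and $B$ can be coupled so that, uniformly over balanced $\Gamma$:*

1. *Replacing the constants of $f_\Gamma$ by the least-squares constants changes its training and test errors by $O_P(Kn^{-2/3})$.*
2. *$\mathcal E_{\sf train}(\beta^{\sf opt})-\mathcal E_{\sf train}(f_\Gamma)=\omega\big(X(a)-X(a^*)\big)-(1+o(1))Q(\Gamma)+O_P(Kn^{-2/3})$.*

*Proof.* *The coupling.* Let $F_n$ be the empirical distribution function of the inputs $u_j$, so that $\|F_n-F\|_\infty=O_P(n^{-1/2})$. Put $S(v)=\sum_j\epsilon_j\mathbf 1[u_j\le v]$.

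Listed in increasing order of their inputs, the noises are still i.i.d. By Komlós, Major and Tusnády (1976), we can choose $B$ so that their $k$th partial sum is $\sigma\sqrt nB(k/n)+O_P(\ln n)$, uniformly in $k\le n$. Taking $k=nF_n(v)$ and using Lévy's modulus of continuity gives

$$\|S-\sigma\sqrt n\,B\circ F\|_\infty=O_P(n^{1/4}\ln n). \tag{9}$$

*Irregular cells.* These occur only when $m\ge n^{1/6}$. For such a cell, the right side of (4) with $s=n^{-1/6}$ is $O(n^{-2/3})$. With either choice of constants, the total training and test contributions of the irregular cells therefore equal the sum of their $V(A)$, up to $O_P(Kn^{-2/3})$. It remains to treat the regular cells.

*Part 1.* A regular cell $A$ has mass $\rho_A\ge1/(Cm)$. It therefore contains $n_A=(1+o_P(1))n\rho_A$ examples, uniformly in $A$. Put $\Sigma_A=\sum_{u_j\in A}(y_j-c_A)$. Changing the constant lowers the training error by $\Sigma_A^2/(nn_A)$ and raises the test error by $\rho_A\Sigma_A^2/n_A^2$.

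Let $B_A$ be the increment of $B\circ F$ over $A$. By (9), and since $(b-c_A)\mathbf 1_A$ has mean zero and total variation $O(1/m)$,

$$\Sigma_A=\sigma\sqrt n\,B_A+O_P\big(n^{1/4}\ln n+\sqrt n/m\big).$$

W.h.p., both total changes are thus at most

$$\frac Cn\sum_A\frac{B_A^2}{\rho_A}+O_P\big(m^2n^{-3/2}\ln^2n+n^{-1}\big).$$

Assign a cell whose left endpoint lies in $[k/m,(k+1)/m)$ to the window $[k/m,(k+3)/m]\cap[0,1]$. The window contains the cell and has mass at most $C\rho_A$. At most two cells are assigned to each window.

The squared oscillation of $B\circ F$ on a window, divided by the mass of the window, has constant expectation. Hence $\sup_\Gamma\sum_AB_A^2/\rho_A=O_P(m)$. Since $m\le n^{1/3}$, Part 1 follows.

*Part 2.* The regular cells give

$$\sum_AP_ng_{A,c_A}=R(a)+(P_n-P)e_a^2-\frac2n\int e_a\,dS .$$

The total variation of $e_a$ is bounded. By (9), the last term is therefore $-\omega X(a)+O_P(n^{-3/4}\ln n)$. It remains to bound

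$$T=(P_n-P)(e_a^2-e_{a^*}^2),\qquad |T|\le\|F_n-F\|_\infty\operatorname{TV}(e_a^2-e_{a^*}^2).$$

This total variation is always $O(1/m)$. If $m\ge n^{1/6}$, we obtain $T=O_P(n^{-2/3})$.

Suppose that $m<n^{1/6}$, and let $t=\max_i|a_i-a_i^*|$. We claim that the total variation is $O(t)$. We may assume $t\le1/(4m)$. The common refinement of $\Gamma$ and $\Gamma^*$ has at most $2m$ intervals. On each of them the function equals $(c-c^*)(c+c^*-2b)$, where $c$ and $c^*$ are the two expert constants, and it is monotone.

- On the intersection of corresponding cells, the two factors are $O(t)$ and $O(1/m)$.
- Between $a_i$ and $a_i^*$, they are $O(1/m)$ and $O(t)$. Here we use $\partial_iR(a^*)=0$, which says that $b(a_i^*)$ is the average of the two adjacent optimal constants.

Each piece is thus $O(t/m)$, which proves the claim. By (7) and Cauchy–Schwarz,

$$t\le Cm\sqrt{Q(\Gamma)}. \tag{10}$$

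Consequently $|T|\le O_P(n^{-1/3})\sqrt{Q(\Gamma)}\le Q(\Gamma)/K+O_P(Kn^{-2/3})$. ∎

## Appendix E. Proofs of Theorems 1 and 2

### E.1 Gaussian Tools

Let $Y$ and $Y'$ be continuous centered Gaussian processes on a compact set, and let $\psi$ be a continuous deterministic function. We use two standard facts.

- **Comparison** (Sudakov–Fernique; Adler and Taylor, 2007, Theorem 2.2.3). If every increment of $Y$ has variance at most that of the corresponding increment of $Y'$, then $\mathbb E\sup(Y+\psi)\le\mathbb E\sup(Y'+\psi)$.
- **Concentration** (a consequence of Boucheron et al., 2013, Theorem 5.6). If $\operatorname{Var}Y\le v$ everywhere, then $\sup(Y+\psi)$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2v)}$.

By Brownian scaling, for $\mu,\theta>0$,

$$\max_{h_0=h_N=0}\Big[\mu\sum_iW_i(h_i)-\theta D(h)\Big]\overset{\rm law}=\mu^{4/3}\theta^{-1/3}Z_N, \tag{11}$$

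and the maximizer is scaled by $(\mu/\theta)^{2/3}$.

Concatenating curves shows that the nonnegative sequence $\mathbb EZ_N$ is superadditive. For a general $N$, choose a power of two $N'\in[N\ln N,2N\ln N)$. Then $\lfloor N'/N\rfloor\,\mathbb EZ_N\le\mathbb EZ_{N'}$, and (1) gives $\mathbb EZ_N\le(\alpha+o(1))N\ln N$. Since $L\to\infty$,

$$\mathbb EZ_k\le(\alpha+o(1))\,k\ln L\qquad\text{uniformly for }1\le k\le\lceil L\rceil. \tag{12}$$

For $\theta>0$, define

$$\Phi(\theta)=\sup_{\Gamma\text{ balanced}}\Big[X(a)-X(a^*)-\theta\,Q(\Gamma)/\omega\Big].$$

We show that $\Phi(\theta)/\Lambda\to\theta^{-1/3}$ in probability.

### E.2 The Lower Bound

**Lemma 7.** *For each fixed $\theta>0$, $\Phi(\theta)\ge(\theta^{-1/3}-o_P(1))\Lambda$.*

*Proof.* Let $N$ be the largest power of two not exceeding $L/\ln^2L$. Then $N=o(m)$ and $\ln N\sim\ln L$. Pack $(1-o(1))m/N$ disjoint blocks of $N$ consecutive cells into the runs of $\Gamma^*$.

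Let $\mathcal B$ be the set of vectors $h$ that vanish at the ends of the blocks and outside the blocks, and whose energy $D$ in each block is at most $N\ln^2L$. For $h\in\mathcal B$,

$$|h_i|\le2N\ln L\le\frac{2L}{\ln L},\qquad m\eta|h_i|\le\frac C{\ln L}=o(1/K).$$

Thus $a^*+\eta h$, together with the irregular cells of $\Gamma^*$, defines a balanced segmentation, and (7) applies.

By Lemma 5 and (8), the increments of $h\mapsto X(a^*+\eta h)$ on $\mathcal B$ have variance at least $\mu^2\sum_i|h_i-h_i'|$, with $\mu=1-o(1)$. By comparison, the supremum defining $\Phi(\theta)$, restricted to $\mathcal B$, has expectation at least

$$\mathbb E\max_{h\in\mathcal B}\Big[\mu\sum_iW_i(h_i)-(\theta+o(1))D(h)\Big].$$

This maximum is a sum over blocks, and each summand is nonnegative. By (1) and (11), the unconstrained maximizer in a block has energy $O_P(N\ln N)$, so w.h.p. it satisfies the constraint. By Fatou's lemma, each summand has expectation at least $(\theta^{-1/3}-o(1))\alpha N\ln N$. The total is at least $(\theta^{-1/3}-o(1))\Lambda$.

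Finally, on $\mathcal B$ we have $\operatorname{Var}(X(a^*+\eta h)-X(a^*))\le2\sum_i|h_i|\le Cm^2$. By concentration, the restricted supremum is within $O_P(m)=o_P(\Lambda)$ of its mean. ∎

### E.3 The Upper Bound

**Lemma 8.** *For each fixed $\theta>0$, $\Phi(\theta)\le(\theta^{-1/3}+o_P(1))\Lambda$.*

*Proof for $m<n^{1/6}$.* Here $L=m$. Every balanced segmentation has $a=a^*+\eta h$ with $h_0=h_m=0$. By Lemma 5 and (8), the increments of $X$ have variance at most $(1+o(1))\sum_i|h_i-h_i'|$. Comparison, together with (7), (11) and (12), gives

$$\mathbb E\Phi(\theta)\le(\theta^{-1/3}+o(1))\Lambda .$$

Also $\Phi\ge0$, as $\Gamma^*$ is balanced. If some $h$ with $D(h)>m\ln^2m$ has a nonnegative objective value at $\theta$, then $\Phi(\theta/2)\ge\frac\theta3m\ln^2m$. By Markov's inequality, this event has probability $o(1)$.

So w.h.p. the supremum is unchanged when restricted to $D(h)\le m\ln^2m$. On that set $|h_i|\le2m\ln m$, and the variance of $X(a)-X(a^*)$ is at most $Cm^2\ln m=o(\Lambda^2)$. Concentration of the restricted supremum proves the claim.

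*Proof for $m\ge n^{1/6}$.* Here $L\le m$ and $1/\eta\asymp mL$. We divide the balanced segmentations into classes, bound the supremum in each class, and take a union bound.

*Step 1: the classes.* In each run, mark both ends and every $\lceil L\rceil$th boundary. There are $O(m/L)$ marks. A class $\mathcal C$ is specified by the number of cells in each run and, for each mark, a grid interval $[k\eta,(k+1)\eta]$ that contains it. Each class is a compact convex subset of some $\mathcal A$.

The run sizes and the grid intervals of the first marks have $n^{O(1)}$ choices. Consecutive marks in a run are at distance $O(L/m)$, so each further mark has $O(L/(m\eta))=O(L^2)$ choices. Therefore

$$\ln(\text{number of nonempty classes})\le C\Big(\ln n+\frac mL\ln L\Big)\le C\,\frac mL\ln L. \tag{13}$$

The last step uses $\frac mL\ln L\ge\ln m\ge\frac16\ln n$.

*Step 2: the test error within a class.* Let $\bar a$ minimize $R$ on $\mathcal C$, and write $a=\bar a+\eta h$ for $a\in\mathcal C$. Then $|h_i|\le1$ at the marks. Convexity of $\mathcal C$ gives $\nabla R(\bar a)\cdot h\ge0$, so by Lemma 4,

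$$R(a)-R(\bar a)\ge\omega\big[(1-o(1))D(h)-1\big].$$

Suppose that $a$ comes from a balanced $\Gamma$. Replace the inner boundaries of its runs by those of $\bar a$, keeping the run ends and the irregular cells. Since $\eta=o(1/m)$, this gives a segmentation $\bar\Gamma$ with $m$ cells. Its run ends differ from those of $\bar a$ by at most $\eta$. By the derivative bounds of Lemma 1,

$$0\le Q(\bar\Gamma)=Q(\Gamma)-R(a)+R(\bar a)+O(\eta/m^2).$$

As $m\ge n^{1/6}$, we have $\eta/m^2\le Cm\omega$. Hence

$$Q(\Gamma)/\omega\ge(1-o(1))D(h)-Cm. \tag{14}$$

*Step 3: the expected supremum within a class.* Put

$$Y_{\mathcal C}=\sup_{a\in\mathcal C}\big[X(a)-\theta(1-o(1))D(h)\big],$$

with the factor $1-o(1)$ taken from (14). By Lemma 5, (8) and comparison, replacing $X(a)$ by $\mu\sum_iW_i(h_i)$, with a suitable $\mu=1+o(1)$, can only increase $\mathbb EY_{\mathcal C}$.

Let $h^0$ be $h$ with its marked coordinates set to zero. These coordinates lie in $[-1,1]$. They therefore contribute at most $Cm$ to the expected supremum of the Brownian sum, and $D(h-h^0)\le Cm$. Young's inequality gives

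$$D(h^0)\le(1+1/K)\,D(h)+CKm .$$

Now $Km=o(\Lambda)$. The maximization over all $h^0$ splits into blocks with zero end values. Each block has at most $\lceil L\rceil$ cells, and together they have at most $m$. By (11) and (12), uniformly in $\mathcal C$,

$$\mathbb EY_{\mathcal C}\le(\theta^{-1/3}+o(1))\Lambda .$$

*Step 4: the union bound.* By (8), $\operatorname{Var}X(a)\le CmL$. By concentration and (13), w.h.p. every class satisfies

$$Y_{\mathcal C}\le\mathbb EY_{\mathcal C}+C\sqrt{mL\cdot\frac mL\ln L}=\mathbb EY_{\mathcal C}+o(\Lambda).$$

Finally, $X(a^*)=O_P(\sqrt{mL})=o_P(\Lambda)$. Together with (14), this proves the lemma. ∎

### E.4 Completing the Proofs

By Lemma 3, the learned segmentation $\widetilde\Gamma$ is balanced w.h.p. Let $\widetilde a$ be its vector, and put

$$\chi=\frac{Q(\widetilde\Gamma)}{\omega\Lambda},\qquad \psi=\frac{X(\widetilde a)-X(a^*)}{\Lambda},\qquad \mathcal G=\frac{\mathcal E_{\sf train}(\beta^{\sf opt})-\mathcal E_{\sf train}(\widetilde\beta)}{\omega\Lambda}.$$

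Lemma 6 and (5) give

$$\frac{\mathcal E_{\sf est}}{\omega\Lambda}=\chi+o_P(1),\qquad \mathcal G=\psi-(1+o(1))\chi+o_P(1). \tag{15}$$

The training error of $\widetilde\beta$ is at most that of every $f_\Gamma$. So Lemma 6 gives $\mathcal G\ge\Phi(\theta)/\Lambda-o_P(1)$ for every fixed $\theta>1$. By Lemma 7, letting $\theta\downarrow1$, we get $\mathcal G\ge1-o_P(1)$. On the other hand, Lemma 8 gives

$$\psi-\theta\chi\le\theta^{-1/3}+o_P(1)\qquad\text{for every fixed }\theta>0. \tag{16}$$

Taking $\theta=\frac12$ and combining with (15) shows that $\chi=O_P(1)$. Hence $\mathcal G=\psi-\chi+o_P(1)$. Taking $\theta=1$ then shows that both $\mathcal G$ and $\psi-\chi$ tend to $1$ in probability. Subtracting $\psi-\chi$ from (16) yields

$$(1-\theta)\chi\le\theta^{-1/3}-1+o_P(1).$$

Letting $\theta$ approach $1$ from below and from above gives $\chi\to\frac13$ in probability. With (5) and (15), this proves Theorem 1. Since $\mathcal G\to1$, it also proves Part 2 of Theorem 2.

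For Part 1, Lemma 3 shows that w.h.p. every learned cell meeting the given closed interval is regular. In the original coordinate, such a cell $A$ satisfies $m\int_A\lambda\,dx=1+o(1)$. Continuity and positivity of $\lambda$ near the interval give the claim.

For Part 3, the hypothesis implies that $m<n^{1/6}$ for large $n$. So there are no critical points, and $q$ is bounded. The mass of the differently routed inputs is at most $Cm\max_i|\widetilde a_i-a_i^*|$. By (10) and $\chi=O_P(1)$, this is $O_P(m^2n^{-1/3}\sqrt{\ln m})=o_P(1)$. ∎

## Appendix F. Proof of Theorem 3

Only Lemmas 1 and 2 are needed, and they do not use Assumption 2. Put

$$E=\mathcal E_{\sf test}(\widetilde\beta)-\sigma^2,\qquad \widetilde E=\mathcal E_{\sf train}(\widetilde\beta)-P_n\epsilon^2 .$$

These are the sums of $Pg_{A,\widetilde c_A}$ and of $P_ng_{A,\widetilde c_A}$ over the learned cells. Lemma 1 and Jensen's inequality give $\mathcal E_{\sf app}-\sigma^2\asymp m^{-2}$.

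*Upper bound.* Apply Lemma 2, with a small fixed $s$, to the cells of $\widetilde\beta$ and of $\beta^{\sf opt}$. W.h.p.,

$$\tfrac12E-\frac{Cm\ln n}n\le\widetilde E\le\tfrac32(\mathcal E_{\sf app}-\sigma^2)+\frac{Cm\ln n}n .$$

*Lower bound.* Since $E\ge m^{-2}/C$, it suffices to prove that $E\ge m\ln n/(Cn)$ when $m^3\ln n/n$ exceeds a large constant.

Choose $\zeta>0$ with $\pi_0=\operatorname{Prob}[\epsilon\ge\zeta]\in(0,1)$, and let $k=\lfloor\delta\ln n/(2\ln(1/\pi_0))\rfloor$. Sort the examples by input and divide them into consecutive groups of $k$. The number of groups in which all noises are at least $\zeta$ is binomial, with mean at least $\lfloor n/k\rfloor n^{-\delta/2}\gg m$. W.h.p. we can select $\lfloor m/4\rfloor$ such groups.

Let $f$ use the constants $c_A$ on $\lceil m/2\rceil$ equal cells. Then $|f-b|\le C/m$, so

$$\mathcal E_{\sf train}(f)-P_n\epsilon^2\le Cm^{-2}+O_P\big(1/(m\sqrt n)\big).$$

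Add $\zeta$ to $f$ on intervals that contain exactly the selected groups. The result has at most $m$ cells. For large $n$, the squared error of each affected example decreases by at least $\zeta^2/2$. Hence there is a constant $c_0>0$ such that w.h.p.

$$\widetilde E\le-c_0\,\frac{m\ln n}{n}.$$

Now apply Lemma 2 with a fixed $s$ so large that $C_0/s\le c_0/2$. Summing over the learned cells gives

$$\widetilde E\ge-CE-\frac{c_0}2\,\frac{m\ln n}{n}.$$

The last two inequalities imply $E\ge m\ln n/(Cn)$.

The final statement of the theorem follows because $\mathcal E_{\sf est}=E-(\mathcal E_{\sf app}-\sigma^2)$ and $m^{-2}=o(m\ln n/n)$ when $m^3\ln n/n\to\infty$. ∎
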